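# A second moment method for composite nulls and a pairwise formula for the Bayes risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the difficulty of Bayesian inference can be computed from pairs of signals alone. The second moment method does this for testing against a single null distribution. For a mixture null, and for estimation, the corresponding "annealed" calculation has lacked a general justification. We show that it gives a rigorous bound once its kernel is rescaled to preserve the prior. In Gaussian noise, this extends the Ingster–Suslina formula to an upper bound on the $\chi^2$ divergence between two mixtures, and it lower bounds the Bayes risk of every functional. The same bounds hold for sampling from densities that are bounded below. For estimating the signal in Gaussian noise, we prove a converse: every prior with finite second moment, in any dimension, satisfies $\mathcal A(s)\le \mathrm{mmse}(s)\le \mathcal A(s/24)$, where $\mathcal A(s)$ is the annealed risk at signal-to-noise ratio $s$. Pairwise distances therefore determine the sample size needed for every target accuracy, up to a universal factor.

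## 1 Introduction

Many problems in learning theory ask what can be inferred about a signal $X\sim\nu$ from the observation $Y=X+s^{-1/2}Z$, where $Z$ is standard Gaussian. Examples include sparse PCA, planted subgraphs, group synchronization and denoising with a generative prior. Exact answers are known mainly for priors with product or mean-field structure.

One calculation works for every prior. If $P_\nu$ is the law of $Y$ and $P_0$ is the law of pure noise, then [IS03]
$$1+\chi^2(P_\nu\|P_0)=\iint e^{s\langle x,x'\rangle}\,\nu(dx)\,\nu(dx'). \tag{1}$$
The right side involves two signals and no noise. This identity is the basis of the second moment method.

The identity depends on having a single Gaussian in the denominator of the likelihood ratio. Testing a composite null puts a mixture there, and so does estimation, through the normalizing constant of the posterior. The annealed approximation of statistical physics [SST92] avoids this difficulty by averaging numerator and denominator over the noise separately. Jensen's inequality makes it a one-sided bound on the mutual information. However, the mean squared error is a derivative of the mutual information, and an inequality cannot be differentiated. This leaves the following question:

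> *For an arbitrary prior, does a noise-free calculation on pairs of signals bound the Bayes risk, and does it determine it?*

We answer both parts. The calculation weights a pair $(x,x')$ by $e^{-s\|x-x'\|^2/2}$ and rescales the weights so that both marginals equal $\nu$. Our contributions are as follows.

- We extend (1) to an inequality for mixture nulls. We also show that the annealed risk lower bounds the Bayes risk of every functional, with no loss in the risk or in the signal-to-noise ratio (Theorem 1). A consequence is a pairwise lower bound for testing between any two sets of signals.
- For estimating the signal in Gaussian noise, we show that the annealed risk is attained with 24 times as many samples (Theorem 2). The factor cannot be reduced below 4, and no converse holds for general functionals.
- We derive closed-form bounds for group orbits. We also compare synchronization over any compact matrix group, on any connected graph, with the corresponding spin system without disorder.

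### 1.1 Related work

The closest results come from three lines of work.

**Second moment methods.** Identity (1) is the standard lower bound for detection [IS03, ABDL10]. A bounded second moment can also rule out estimation [BMV+18], but this covers only the regime in which the risk is trivial. For a single-point null, the recent preprint [Ada26] uses a Gaussian reverse Hölder inequality to compare the optimized second moment with the Hellinger affinity in both directions. Our Lemma 2 is a relative-entropy counterpart of that comparison. For two mixtures, existing methods treat product priors [CL11], orbits at high noise [BNR20], permutation mixtures [HN24], or low-degree polynomials [SW22, RSWY23]. Theorem 1 needs no such structure and applies to all procedures.

**Bayes risk for general priors.** Pairwise bounds on the mutual information are due to Haussler and Opper [HO97]; see also [KT17]. Prior masses of small balls give upper bounds on the risk through exponential weights [DT08], and lower bounds through Fano-type inequalities [CGZ16, XR17]. These need not match. Zadik [Zad26] relates the risk integrated over all noise levels to majorizing measures, and the use of two posterior draws as a trial coupling appears in that line of work. The annealed Franz–Parisi potential has been linked to low-degree algorithms [BEH+22, TWZ26]. Theorem 2 concerns the optimal risk at each noise level.

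**Entropic transport and correlation inequalities.** Our rescaled kernel is the entropic transport plan from a measure to itself [Csi75, Nut22, FSV+19]. The auxiliary variable in our proof is the midpoint of the associated Schrödinger bridge. Its version for sampling is in the spirit of the Edwards–Sokal coupling [ES88]. For planar rotators, a comparison between models with and without disorder is due to Messager, Miracle-Solé and Pfister [MMP78]. Garban and Spencer [GS22] combined it with the synchronization theorem of [AMM+18]. Our comparison does not require an abelian group.

## 2 Problem setup

Signals lie in a Borel subset $\mathcal X$ of a separable Hilbert space. A signal $x$ generates an observation $Y\sim P_x$, and we write $P_\nu=\int P_x\,\nu(dx)$.

### 2.1 Observation models

Fix $s>0$. We consider two models.

**Gaussian model.** Here $\mathcal X=\mathbb R^d$ and $P_x=N(x,I_d/s)$. Observing $n$ independent copies with noise variance $\sigma^2$ corresponds to $s=n/\sigma^2$. We write
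$$\mathrm{mmse}(s)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2 .$$

**Sampling model.** Let $\rho$ be a finite measure on a standard Borel space. The set $\mathcal X\subset L^2(\rho)$ consists of probability densities with $x\ge1$, and $(x,z)\mapsto x(z)$ is measurable. The observation is an i.i.d. sample from $x\,d\rho$ of size $\mathrm{Poisson}(s)$.

The condition $x\ge1$ says that $\rho$ lies below every distribution in the model. For example, consider classification with a fixed covariate law, in which every label has conditional probability at least $\eta$. We can then take $\rho$ to be $\eta$ times the product of the covariate law and counting measure on the labels.

### 2.2 The annealed coupling

Let $K_s(x,x')=e^{-s\|x-x'\|^2/2}$. For positive measures, write
$$K_s\mu(x)=\int K_s(x,x')\,\mu(dx'),\qquad K_s(\mu,\mu')=\int K_s\mu\;d\mu'.$$
For priors with finite second moments, define
$$H_s(\nu_0,\nu_1)=\min_{\Gamma}\Big\{D_{\rm KL}(\Gamma\|\nu_0\otimes\nu_1)+\frac s2\,\mathbb E_\Gamma\|X-X'\|^2\Big\}, \tag{2}$$
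where $\Gamma$ ranges over couplings of $\nu_0$ and $\nu_1$. The quantity $H(s):=H_s(\nu,\nu)$ is an entropy of $\nu$ at scale $s^{-1/2}$. The following facts about it are standard.

**Proposition 1.** *Let $\nu$ have a finite second moment. The minimizer defining $H(s)$ is unique and has the form*
$$\gamma_s(dx,dx')=a(x)a(x')K_s(x,x')\,\nu(dx)\,\nu(dx'),$$
*where $a(x)\,K_s(a\nu)(x)=1$ for every $x\in\mathcal X$. Moreover,*
$$0\le\log a(x)\le\frac s2\,\mathbb E\|x-X\|^2,\qquad H(s)=2\,\mathbb E\log a(X).$$

Section 5.1 gives the proof. We call $\gamma_s$ the *annealed coupling* and define the *annealed risk*
$$\mathcal A(s)=\tfrac12\,\mathbb E_{\gamma_s}\|X-X'\|^2 .$$
For a finitely supported prior, both are computed from the pairwise distances by matrix scaling.

Suppose that $\nu$ is uniform on an orbit of a compact group of orthogonal matrices. Then $K_s\nu$ is constant on the orbit, so the minimizer of (2) without marginal constraints is already a coupling. Hence
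$$\gamma_s(dx,dx')\propto e^{s\langle x,x'\rangle}\,\nu(dx)\,\nu(dx'). \tag{3}$$
This is the classical annealed approximation to the joint law of the signal and a posterior draw.

## 3 The reflection construction and its guarantees

We first describe the construction. We then state the lower bounds that it yields, followed by the converse.

### 3.1 The reflection construction

In the Gaussian model, draw $(X,X')\sim\gamma_s$ and form the noisy midpoint
$$W=\frac{X+X'}2+\frac{Z}{2\sqrt s}.$$
The joint density of $(X,W,X')$ factorizes, so $X$ and $X'$ are independent and identically distributed given $W$. An observer who sees only $W$ can therefore generate $X'$. Reflecting $X'$ through $W$ gives
$$2W-X'=X+s^{-1/2}Z,$$
which is exactly the original observation. Thus $W$ is at least as informative as $Y$, and the Bayes risk given $W$ is an explicit integral against $\gamma_s$.

In the sampling model, $W$ is a Poisson process with intensity $sXX'\,d\rho$. Reflection is replaced by keeping each point $z$ with probability $1/X'(z)$.

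### 3.2 Lower bounds for testing and estimation

**Theorem 1.** *In either model, let $\nu$ have a finite second moment, and let $a$ and $\gamma_s$ be as in Proposition 1.*

*(a) For every prior $\nu_1$,*
$$1+\chi^2(P_{\nu_1}\|P_\nu)\le\iint a(x)a(x')K_s(x,x')\,\nu_1(dx)\,\nu_1(dx').$$

*(b) Let $X\sim\nu$ and $Y\sim P_X$. For every square-integrable $g$ with values in a separable Hilbert space, and every estimator $\widehat g$,*
$$\mathbb E\|g(X)-\widehat g(Y)\|^2\ge\tfrac12\,\mathbb E_{\gamma_s}\|g(X)-g(X')\|^2 .$$

*(c) For every measurable pseudometric $\ell$ and every estimator $\widehat x$,*
$$\mathbb E\,\ell(X,\widehat x(Y))\ge\tfrac12\,\mathbb E_{\gamma_s}\ell(X,X').$$

The proof is in Section 5.2.

In the Gaussian model with $\nu=\delta_0$, we have $a(x)=e^{s\|x\|^2/2}$, and the right side of (a) is the right side of (1). The extension therefore loses nothing in the classical case. Parts (b) and (c) use a single coupling for all targets of estimation.

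For minimax lower bounds, there is no need to solve for $a$.

**Corollary 1.** *In either model, let $\mu_0,\mu_1$ be nonzero finite positive measures concentrated on $T_0,T_1\subset\mathcal X$, and set*
$$\kappa=\frac{K_s(\mu_0,\mu_1)}{\sqrt{K_s(\mu_0,\mu_0)\,K_s(\mu_1,\mu_1)}}.$$
*The priors $\nu_i\propto(K_s\mu_0)\,\mu_i$ satisfy $1+\chi^2(P_{\nu_1}\|P_{\nu_0})\le\kappa^{-2}$. For every test of $T_0$ against $T_1$, the sum of the two worst-case error probabilities is at least*
$$\max\Big\{\frac{\kappa^2}{1+\kappa^2},\ 1-\frac12\sqrt{\kappa^{-2}-1}\Big\}.$$

The number $\kappa$ is the cosine of the angle between the Gaussian kernel embeddings of $\mu_0$ and $\mu_1$. Two sets are thus hard to distinguish whenever they carry measures with nearly parallel embeddings.

A $\chi^2$ divergence can be dominated by rare events. The construction also bounds the relative entropy, which is less sensitive to them.

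**Proposition 2.** *In either model, priors with finite second moments satisfy*
$$D_{\rm KL}(P_{\nu_1}\|P_{\nu_0})+D_{\rm KL}(P_{\nu_0}\|P_{\nu_1})\le 2H_s(\nu_0,\nu_1)-H_s(\nu_0,\nu_0)-H_s(\nu_1,\nu_1).$$

Both statements are proved in Section 5.2. The right side is twice the Sinkhorn divergence [FSV+19], in the normalization (2). Equality holds for two point masses in the Gaussian model.

### 3.3 A matching upper bound for signal estimation

**Theorem 2.** *In the Gaussian model, for every dimension $d$, every prior with finite second moment, and every $s>0$,*
$$\mathcal A(s)\le\mathrm{mmse}(s)\le\mathcal A(s/24).$$

The proof is in Section 5.3.

No constant multiplies the risk. This matters because the risk can stay nearly flat over a long range of sample sizes. A constant-factor estimate of the risk would not locate the end of such a range, or the point at which estimation first improves on the prior mean. Theorem 2 gives, for every target error $\delta>0$,
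$$t(\delta)\le\inf\{s:\mathrm{mmse}(s)\le\delta\}\le24\,t(\delta),\qquad t(\delta):=\inf\{t:\mathcal A(t)\le\delta\}.$$

The next result shows how far the theorem could be improved.

**Proposition 3.** *Consider the Gaussian model.*

*(a) If $\mathcal A(c_1s)\le\mathrm{mmse}(s)\le\mathcal A(c_2s)$ for all priors and all $s$, then $c_1\ge1$ and $c_2\le1/4$.*

*(b) There are finitely supported priors $\nu_N$ and $\{\pm1\}$-valued functions $g_N$ with $\mathbb E_{\gamma_1}(g_N(X)-g_N(X'))^2\to0$, such that for every fixed $s$ the minimum mean squared error for $g_N(X)$ tends to $1$.*

Section 5.4 contains the constructions.

## 4 Examples

All examples in this section use the Gaussian model.

### 4.1 Priors on a group orbit

Let $\nu$ be uniform on an orbit, and let $\psi(s)=\log\mathbb E_{\nu\otimes\nu}e^{s\langle X,X'\rangle}$. By (3), Theorem 2 reads
$$\psi'(s/24)\le\mathbb E\big\|\mathbb E[X\mid Y]\big\|^2\le\psi'(s).$$
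The second moment in (1) therefore determines the whole estimation curve, up to a bounded change in $s$. This covers a uniformly planted copy of any graph, spiked tensors with spherical or Rademacher spikes, and every binary linear code.

Now let $\nu_0,\nu_1$ be uniform on the orbits of $x_0,x_1$ under the same group. Since $K_s\nu_0$ is constant on each orbit, Corollary 1 gives
$$1+\chi^2(P_{\nu_1}\|P_{\nu_0})\le\frac{Z_{00}Z_{11}}{Z_{01}^2},\qquad Z_{ij}=\mathbb E_Ue^{s\langle x_i,Ux_j\rangle},$$
where $U$ is Haar distributed. This holds at every noise level and in every dimension.

### 4.2 Group synchronization

Let $G\subset O(k)$ be a compact group. Assign independent Haar elements $U_v$ to the vertices of a finite connected graph, and observe $U_uU_v^\top+s^{-1/2}Z_{uv}$ on each edge $uv$. The signal $(U_uU_v^\top)_{uv}$ is uniform on an orbit, and it determines $U_iU_j^\top$ for all vertices $i,j$.

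For a second assignment $U'$, put $R_v=U_v^\top U_v'$. Then $\langle U_iU_j^\top,U_i'U_j'^\top\rangle=\operatorname{tr}(R_iR_j^\top)$. By (3) and Theorem 1(b),
$$\mathbb E\big\|\mathbb E[U_iU_j^\top\mid Y]\big\|_F^2\le\big\langle\operatorname{tr}(R_iR_j^\top)\big\rangle_s .$$
Here $\langle\cdot\rangle_s$ is expectation under the spin system with density proportional to $\exp\big(s\sum_{uv}\operatorname{tr}(R_uR_v^\top)\big)$ with respect to Haar measure.

Decay of correlations in this system therefore rules out synchronization. Conversely, any successful synchronization procedure proves long-range order in the spin system, whether or not $G$ is abelian.

## 5 Proofs

The proofs follow the order of the statements. Each lemma is proved after the argument that uses it.

### 5.1 Proof of Proposition 1

The following lemma is the only property of the observation models that the lower bounds need.

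**Lemma 1.** *In either model, there are a $\sigma$-finite measure $\lambda$, positive functions $\varphi_x$, and a Markov kernel $T$ such that, for all $x,x'\in\mathcal X$:*

*(i) $\int\varphi_x\varphi_{x'}\,d\lambda=K_s(x,x')$;*

*(ii) if $W$ has $\lambda$-density $\varphi_x\varphi_{x'}/K_s(x,x')$ and $Y\sim T(\cdot\mid W,x')$, then $Y\sim P_x$.*

We also use the structure theorem for entropic transport ([Csi75]; see [Nut22, Theorem 4.2]). For a nonnegative cost $c\in L^1(\nu_0\otimes\nu_1)$, the functional $D_{\rm KL}(\Gamma\|\nu_0\otimes\nu_1)+\int c\,d\Gamma$ has a unique minimizing coupling. Its density is $e^{f_0(x)+f_1(x')-c(x,x')}$ with $f_i\in L^1(\nu_i)$.

When $\nu_0=\nu_1=\nu$, uniqueness makes the minimizer symmetric. It therefore has the stated form, with $a=e^{(f_0+f_1)/2}$. Put $\mu=a\nu$. The marginal constraint gives $aK_s\mu=1$ almost everywhere under $\nu$, and $K_s(\mu,\mu)=1$.

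By Lemma 1(i) and Cauchy–Schwarz, $0<K_s\mu\le1$ everywhere. Redefine $a=1/K_s\mu$ on all of $\mathcal X$, which leaves $\mu$ unchanged. Then $a\ge1$, and Jensen's inequality gives
$$K_s\mu(x)\ge K_s\nu(x)\ge\exp\big(-\tfrac s2\,\mathbb E\|x-X\|^2\big).$$
Substituting the density of $\gamma_s$ into (2) gives $H(s)=2\,\mathbb E\log a(X)$. ∎

#### 5.1.1 Proof of Lemma 1

In the Gaussian model, let $\lambda$ be Lebesgue measure and $\varphi_x(w)=(2s/\pi)^{d/4}e^{-s\|w-x\|^2}$. By the parallelogram identity,
$$\varphi_x(w)\varphi_{x'}(w)=K_s(x,x')\,(2s/\pi)^{d/2}e^{-2s\|w-(x+x')/2\|^2}.$$
This proves (i) and shows that $W\sim N\big(\frac{x+x'}2,\frac1{4s}I_d\big)$. Let $T$ output $2W-x'$, which has law $N(x,I_d/s)$.

In the sampling model, let $\lambda=\sum_{n\ge0}(s\rho)^{\otimes n}/n!$ on finite point configurations, and set
$$\varphi_x(w)=e^{-s\|x\|^2/2}\prod_{z\in w}x(z).$$
Summing the exponential series proves (i) and shows that $W$ is a Poisson process with intensity $sxx'\,d\rho$. Let $T$ keep each point $z$ independently with probability $1/x'(z)\le1$. The retained points form a Poisson process with intensity $sx\,d\rho$, which has law $P_x$. ∎

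### 5.2 Proof of Theorem 1

The argument uses only the following facts: $\mu$ is $\sigma$-finite, $K_s(\mu,\mu)=1$, $a=1/K_s\mu$, and $\mu=a\nu$. Define
$$F(w)=\int\varphi_x(w)\,\mu(dx).$$
By Lemma 1(i), $\int F^2d\lambda=1$, so $0<F<\infty$ almost everywhere. Introduce the probability measures
$$B_x(dw)=a(x)\varphi_x(w)F(w)\,\lambda(dw),\qquad q_w(dx')=\frac{\varphi_{x'}(w)}{F(w)}\,\mu(dx').$$
Let $S(\cdot\mid w)=\int T(\cdot\mid w,x')\,q_w(dx')$. This kernel does not depend on $x$. By Tonelli's theorem and Lemma 1(ii), for every $x$,
$$\begin{aligned}
\int S(\cdot\mid w)\,B_x(dw)&=a(x)\iint T(\cdot\mid w,x')\,\varphi_x(w)\varphi_{x'}(w)\,\lambda(dw)\,\mu(dx')\\
&=a(x)\,K_s\mu(x)\,P_x=P_x.
\end{aligned}\tag{4}$$

**Part (a).** Put $F_1=\int a(x)\varphi_x\,\nu_1(dx)$. The mixtures $B_\nu$ and $B_{\nu_1}$ have densities $F^2$ and $F_1F$. By (4) and the data processing inequality,
$$1+\chi^2(P_{\nu_1}\|P_\nu)\le\int\frac{(F_1F)^2}{F^2}\,d\lambda=\int F_1^2\,d\lambda .$$
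Lemma 1(i) identifies the last integral with the stated bound.

**Parts (b) and (c).** Draw $X\sim\nu$ and $W\sim B_X$. Their joint law is $\varphi_x(w)F(w)\,\mu(dx)\,\lambda(dw)$, so the conditional law of $X$ given $W$ is $q_W$. Given $(X,W)$, independently draw $Y\sim S(\cdot\mid W)$ and $X'\sim q_W$.

By (4), the pair $(X,Y)$ follows the observation model. By Lemma 1(i), the pair $(X,X')$ has law $K_s(x,x')\,\mu(dx)\,\mu(dx')=\gamma_s$. Since $X$, $X'$ and $Y$ are independent given $W$,
$$\mathbb E\|g(X)-\widehat g(Y)\|^2\ge\mathbb E\big\|g(X)-\mathbb E[g(X)\mid W]\big\|^2=\tfrac12\,\mathbb E\|g(X)-g(X')\|^2 .$$
This is (b). The pairs $(X,Y)$ and $(X',Y)$ have the same law, so (c) follows from the triangle inequality. ∎

#### 5.2.1 Proof of Corollary 1

Rescale $\mu_0$ so that $K_s(\mu_0,\mu_0)=1$, and apply the proof of part (a) with $\mu=\mu_0$. Then $\nu=\nu_0$ and $a\nu_1=\mu_1/K_s(\mu_0,\mu_1)$, so the bound equals $\kappa^{-2}$.

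Let $L=dP_{\nu_1}/dP_{\nu_0}$. The sum of the error probabilities is at least
$$\mathbb E_{P_{\nu_0}}\min(L,1)=1-\tfrac12\,\mathbb E_{P_{\nu_0}}|L-1|\ge1-\tfrac12\sqrt{\kappa^{-2}-1}.$$
Also $\min(L,1)\ge L/(1+L)$ and $\mathbb E_{P_{\nu_1}}L\le\kappa^{-2}$. By Jensen's inequality, the same sum is therefore at least $\mathbb E_{P_{\nu_1}}(1+L)^{-1}\ge(1+\kappa^{-2})^{-1}$. ∎

#### 5.2.2 Proof of Proposition 2

For $i=0,1$, let $\mu_i=a_i\nu_i$ be given by Proposition 1, and now write $F_i=\int\varphi_x\,\mu_i(dx)$. By the structure theorem, the minimizer of $H_s(\nu_0,\nu_1)$ has the form
$$\Gamma(dx_0,dx_1)=b_0(x_0)b_1(x_1)K_s(x_0,x_1)\,\mu_0(dx_0)\,\mu_1(dx_1),$$
with $\log b_i\in L^1(\nu_i)$. The right side of the proposition equals $2\Delta$, where $\Delta=\mathbb E_\Gamma\log\big(b_0(X_0)b_1(X_1)\big)$.

Given $(X_0,X_1)\sim\Gamma$, draw $W$ as in Lemma 1(ii). Put $G_i=\int b_i(x)\varphi_x\,\mu_i(dx)$. With respect to $\mu_0\otimes\lambda$, the pair $(X_0,W)$ has density $b_0(x)\varphi_x(w)G_1(w)$, and $T$ maps this law to $P_{\nu_1}$. The same kernel maps the law with density $\varphi_x(w)F_0(w)$ to $P_{\nu_0}$. Data processing gives
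$$D_{\rm KL}(P_{\nu_1}\|P_{\nu_0})\le\mathbb E\log\frac{b_0(X_0)G_1(W)}{F_0(W)}.$$
Exchanging the indices and adding bounds the sum of the two divergences by $\Delta+\mathbb E\log\frac{G_0G_1}{F_0F_1}(W)$. Finally,
$$\mathbb E\Big[\frac1{b_0(X_0)b_1(X_1)}\,\Big|\,W\Big]=\frac{F_0F_1}{G_0G_1}(W),$$
so the second term is at most $\Delta$ by Jensen's inequality. ∎

### 5.3 Proof of Theorem 2

The lower bound is Theorem 1(b) with $g(x)=x$. For the upper bound, write $M=\mathrm{mmse}$, and let $I(s)$ be the mutual information between $X$ and $Y$. The function $M$ is nonincreasing, and for priors with finite second moment [GSV05],
$$I(s)=\frac12\int_0^sM(v)\,dv. \tag{5}$$
We bound the entropy $H$ from below at one scale and from above at another.

**Lemma 2.** *For every $s>0$, we have $H(s/2)\ge I(s)$.*

**Lemma 3.** *For every $u>0$, we have $H(u/8)\le I(u)-\frac{3u}8M(3u)$.*

Take $u=s/3$. By (5) and monotonicity, $I(3u)-I(u)\ge uM(3u)$. The two lemmas then give
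$$H(3u/2)-H(u/8)\ge\frac{11u}8\,M(3u).$$
Using $\gamma_{u/8}$ as a trial coupling in the definition of $H(3u/2)$ gives
$$H(3u/2)-H(u/8)\le\Big(\frac{3u}2-\frac u8\Big)\mathcal A(u/8)=\frac{11u}8\,\mathcal A(u/8).$$
Hence $M(s)\le\mathcal A(s/24)$. ∎

#### 5.3.1 Proof of Lemma 2

We use the Bargmann representation of the Gaussian kernel [Bar61]. Let $t=s/2$, and let $\mu=a\nu$ be given by Proposition 1 at parameter $t$. For $z\in\mathbb C^d$, define
$$f(z)=\int\exp\Big(t\sum_jz_jx_j-\frac t2\|x\|^2\Big)\,\mu(dx).$$
For real $x$, we have $f(x)=e^{t\|x\|^2/2}/a(x)$. Since the integral is finite at all real points, it converges locally uniformly on $\mathbb C^d$. Thus $f$ is entire, and
$$|f(z)|\le f(\operatorname{Re}z)\le e^{t\|z\|^2/2}. \tag{6}$$

Let $\zeta=s^{-1/2}(Z+iZ')$, where $Z,Z'$ are independent standard Gaussian vectors, independent of $X$. For real $x,x'$,
$$\mathbb E\exp\big(t\,\zeta\cdot x+t\,\bar\zeta\cdot x'\big)=\exp\Big(\frac{t^2}{2s}\big(\|x+x'\|^2-\|x-x'\|^2\big)\Big)=e^{t\langle x,x'\rangle}.$$
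The restriction $\mu_R$ of $\mu$ to a ball of radius $R$ is finite, because $a$ is locally bounded. If $f_R$ is the corresponding function, Fubini's theorem gives $\mathbb E|f_R(\zeta)|^2=K_t(\mu_R,\mu_R)\le1$. By Fatou's lemma, $\mathbb E|f(\zeta)|^2\le1$.

For fixed $x$ and $\zeta$, the function $w\mapsto\log|f(x+w\zeta)|$ is subharmonic on $\mathbb C$. Its average over the unit circle is therefore at least $\log f(x)$. Since $e^{i\theta}\zeta$ has the same law as $\zeta$,
$$\mathbb E\log|f(X+\zeta)|^2\ge2\,\mathbb E\log f(X)=t\,\mathbb E\|X\|^2-H(t).$$
The positive part of the integrand is integrable by (6), which justifies the averaging.

The Donsker–Varadhan inequality, applied to $\log|f|^2$, now gives
$$D_{\rm KL}\big(\mathrm{Law}(X+\zeta)\,\|\,\mathrm{Law}(\zeta)\big)\ge t\,\mathbb E\|X\|^2-H(t).$$
Under both laws, the imaginary part has the same distribution and is independent of the real part. The left side therefore equals $D_{\rm KL}(P_\nu\|P_0)=\frac s2\mathbb E\|X\|^2-I(s)$. Since $t=s/2$, the lemma follows. ∎

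#### 5.3.2 Proof of Lemma 3

Let $Y=X+u^{-1/2}Z$ and $m(Y)=\mathbb E[X\mid Y]$. Draw $X'$ from the posterior given $Y$, conditionally independently of $X$. Then $(X,X')$ is a coupling of $\nu$ with itself, and $\frac12\mathbb E\|X-X'\|^2=M(u)$. By (2) and the chain rule,
$$H(u/8)\le I(X;X')+\frac u8M(u)=I(u)-I(X';Y\mid X)+\frac u8M(u). \tag{7}$$
It remains to bound the conditional information from below.

**Step 1: reduction to a conditional variance.** A law on $\mathbb R^d$ with mean $b$ has relative entropy at least $\|b\|^2/2$ with respect to $N(0,I_d)$. Since $Z$ is independent of $X$,
$$I(X';Y\mid X)=\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(Z\mid X,X')\,\|\,N(0,I_d)\big)\ge\tfrac12\,\mathbb E\big\|\mathbb E[Z\mid X,X']\big\|^2 .$$
Given $(X,X')=(x,x')$, the density of $Z$ is
$$r(z)\propto e^{-\|z\|^2/2}\,\frac{K_u(y,x')}{K_u\nu(y)},\qquad y=x+u^{-1/2}z .$$
It is smooth, with $\nabla r=\big(-z+\sqrt u\,(x'-m(y))\big)r$. This gradient is integrable for almost every $(x,x')$, because $Z$ and $X'-m(Y)$ are integrable. Hence $\int\nabla r=0$, that is,
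$$\mathbb E[Z\mid X,X']=\sqrt u\;\mathbb E[X'-m(Y)\mid X,X'].$$
By the Pythagorean identity,
$$I(X';Y\mid X)\ge\frac u2\big(M(u)-V\big),\qquad V:=\mathbb E\big\|m(Y)-\mathbb E[m(Y)\mid X,X']\big\|^2. \tag{8}$$

**Step 2: a spectral bound on $V$.** For $h\in L^2(\nu;\mathbb R^d)$, let $\mathsf Eh(Y)=\mathbb E[h(X)\mid Y]$, and put $\mathsf P=\mathsf E^*\mathsf E$. The operator $\mathsf P$ is self-adjoint with spectrum in $[0,1]$, and
$$\mathsf Ph(X)=\mathbb E[h(X')\mid X]=\mathbb E[\mathsf Eh(Y)\mid X].$$
Let $\iota(x)=x$, and let $\omega$ be the spectral measure of $\iota$ under $\mathsf P$. Then $M(u)=\int(1-p)\,\omega(dp)$.

For every $h$,
$$V\le\mathbb E\|m(Y)-h(X)-h(X')\|^2=\langle\iota,\mathsf P\iota\rangle-4\langle h,\mathsf P\iota\rangle+2\langle h,(1+\mathsf P)h\rangle .$$
Choosing $h=(1+\mathsf P)^{-1}\mathsf P\iota$ gives
$$V\le\int\frac{p(1-p)}{1+p}\,\omega(dp). \tag{9}$$

**Step 3: the gain from two more observations.** Let $Y_1,Y_2,Y_3$ be conditionally independent observations of $X$ at level $u$. Their average is sufficient and is an observation at level $3u$. Hence, for every $h$,
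$$M(3u)\le\mathbb E\Big\|X-\sum_{j=1}^3\mathsf Eh(Y_j)\Big\|^2=\|\iota\|^2-6\langle\iota,\mathsf Ph\rangle+3\langle h,\mathsf Ph\rangle+6\langle h,\mathsf P^2h\rangle .$$
Choosing $h=(1+2\mathsf P)^{-1}\iota$ gives $M(3u)\le\int\frac{1-p}{1+2p}\,\omega(dp)$. Therefore
$$M(u)-M(3u)\ge\int\frac{2p(1-p)}{1+2p}\,\omega(dp)\ge\frac43V,$$
where we used (9) and the inequality $\frac{2(1+p)}{1+2p}\ge\frac43$ on $[0,1]$.

Combining this with (8) yields
$$I(X';Y\mid X)\ge\frac u8M(u)+\frac{3u}8M(3u).$$
Substitution into (7) proves the lemma. ∎

### 5.4 Proof of Proposition 3

**Part (a).** Let $\nu$ be uniform on $\{\pm1\}$. By (3), $\mathcal A(t)=1-\tanh t$.

The best linear estimator gives $\mathrm{mmse}(s)\le1/(1+s)$. Thus $1-c_1s\le1/(1+s)$ for all $s$, and letting $s\to0$ gives $c_1\ge1$.

The posterior mean has the wrong sign with probability $\mathbb P(Z>\sqrt s)$, so $\mathrm{mmse}(s)\ge e^{-s/2-o(s)}$ as $s\to\infty$. Since $\mathcal A(c_2s)\le2e^{-2c_2s}$, we get $c_2\le1/4$.

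**Part (b).** Set $\eta=(\log N)^{-1/4}$, $r_1=\sqrt{\log N}+\eta$ and $r_0=(\log N)/r_1$. Let $\nu_N$ be uniform on the points $(r_0e_i,r_1e_j)$ and $(r_1e_i,r_0e_j)$ of $\mathbb R^{2N}$, for $1\le i,j\le N$. Let $g_N=-1$ on points of the first kind and $g_N=1$ on those of the second.

The support is an orbit under permutations within the two blocks and exchange of the blocks. Put $z(q)=1+(e^q-1)/N$. By (3),
$$\frac{\gamma_1\{g_N(X)\ne g_N(X')\}}{\gamma_1\{g_N(X)=g_N(X')\}}=\frac{z(r_0r_1)^2}{z(r_0^2)\,z(r_1^2)}\le4e^{-2(\log N)^{1/4}}\to0 .$$

Now match the two points with the same indices $(i,j)$. Their squared distance is $2(r_1-r_0)^2\le8\eta^2$. By convexity, the relative entropy between the two conditional laws of $Y$ given $g_N(X)$ is at most $4s\eta^2$, which tends to zero. By Pinsker's inequality, $\mathbb E[g_N(X)\mid Y]\to0$ in $L^1$. It is bounded by one, so the minimum mean squared error tends to $1$. ∎

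## 6 Discussion

We have shown that the annealed calculation, normalized to preserve the prior, is the exact Bayes calculation for a more informative experiment. This makes it a lower bound for composite testing and for the estimation of any functional. For estimating the signal in Gaussian noise, it also determines the sample complexity at every accuracy, up to a universal factor.

Three questions remain open. First, the best constant in Theorem 2 lies between 4 and 24, and we have not determined it. Second, Proposition 3(b) rules out a converse for general functionals under a fixed prior, but Corollary 1 allows the measures to be optimized. We do not know whether the optimized bound is tight, up to a constant factor in $s$, for every pair of composite hypotheses. Third, our converse covers only Gaussian noise, and an analogue of Theorem 2 for the sampling model is still missing.
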